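\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{\textbf{Co-radiant set-valued mappings\\ without joint production}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We ask which increasing co-radiant set-valued mappings can be assembled from single-valued increasing co-radiant functions that share their inputs and consume one another's outputs. The graphical limits of such networks turn out to be exactly the mappings that are co-radiant in each output separately. The worst-case number of functions needed for accuracy $\varepsilon$ is of order $1/\varepsilon$ in every dimension, provided there are at least two outputs. We also obtain exact representations by finite networks, with no convexity or smoothness assumptions.
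\end{abstract}

\section{Introduction}

This work is concerned with building set-valued mappings from $\mathbb{R}_{+}^{n}$ into $\mathbb{R}_{+}^{m}$ out of single-valued functions. An increasing co-radiant (ICR) function describes the production of one good under nonincreasing returns to scale \cite{MRS}. Jord\'{a}n and Mart\'{\i}nez-Legaz \cite{JML} introduced ICR set-valued mappings in order to describe several outputs, and represented them as intersections of elementary mappings. Several outputs also arise when single-output producers divide the available inputs and supply one another with intermediate goods. We ask which ICR mappings can be obtained from such networks, and how many goods it takes.

For convex technologies with constant returns, the absence of joint production was characterized by Samuelson \cite{S66} and Hall \cite{Hall}; related notions are compared in \cite{Kohli}. The closest realization results we know concern the attainable sets of exchange markets, whose traders may be viewed as single-output producers. Billera and Bixby \cite{BB} characterized these sets for concave utilities. Weber \cite{Weber} realized every finite union of corners with increasing quasiconcave utilities, and Billera and Weber \cite{BW} showed that $m(m-1)/2$ commodities suffice for a dense family of sets. These three results deal with a single value of a mapping, and the quasiconcave utilities need not be co-radiant. Co-radiance is a serious restriction here: we will see that a network of $N$ co-radiant functions can be nonconvex only up to a factor $N$. We have not found our question treated in the literature.

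Our answer is that the limits of networks are described by one condition, which we call separate co-radiance and which reduces to co-radiance when $m=1$. Every mapping satisfying it can be approximated within $\varepsilon$ on the unit cube with at most $16(n+1)m^{3}/\varepsilon$ goods, and for $m\geq 2$ the order $1/\varepsilon$ is optimal. If the condition holds in a strict form and all inputs are essential, then on each compact set of positive input-output pairs some finite network is exact. This fails without strictness. Finally, every compact normal set that is star-shaped with respect to a positive point is exactly a value of a finite network, whose size does not depend on how irregular the set is. Throughout, we count goods and do not measure the complexity of the individual functions. We do not claim that the dependence of our constants on $n$ and $m$ is optimal.

Networks are defined in Section 2. Section 3 establishes two restrictions that they obey, one qualitative and one quantitative. The constructions and the main theorems are given in Section 4.

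\bigskip

\textbf{Notations}

\bigskip

Inequalities between vectors are coordinatewise, and $\mathbb{R}_{++}^{n}$ is the interior of $\mathbb{R}_{+}^{n}$. The unit vectors are $e_{j}$, and $\mathbf{1}:=(1,\dots,1)$. We write $t\circ y:=(t_{1}y_{1},\dots,t_{m}y_{m})$ and $t^{\gamma}:=(t_{1}^{\gamma},\dots,t_{m}^{\gamma})$, and $y^{+}$ is the positive part of $y$. The symbols $co(C)$, $gr(F)$ and $\mathbf{B}_{\infty}$ stand for the convex hull of a set, the graph of a mapping and the closed unit ball of the maximum norm. A mapping $F$ is the \emph{graphical limit} of a sequence $\{G_{k}\}$ if $gr(G_{k})$ converges to $gr(F)$ in the Painlev\'{e}-Kuratowski sense \cite{RW}.

\section{Preliminaries}

We begin with the objects studied in \cite{Rubinov} and \cite{JML}.

\begin{definition}
(i) A function $f:\mathbb{R}_{+}^{d}\rightarrow\mathbb{R}_{+}$ is \textbf{ICR} if it is increasing and $f(tv)\geq tf(v)$ for all $v\in\mathbb{R}_{+}^{d}$ and $t\in[0,1]$.

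(ii) A set $C\subset\mathbb{R}_{+}^{m}$ is \textbf{normal} if $0\leq y'\leq y\in C$ implies $y'\in C$.

(iii) A mapping $F:\mathbb{R}_{+}^{n}\rightrightarrows\mathbb{R}_{+}^{m}$ with nonempty graph is \textbf{ICR} if $F(x)\subset F(x')$ whenever $x\leq x'$, and $tF(x)\subset F(tx)$ for all $x$ and all $t\in(0,1]$.
\end{definition}

We denote by $\mathcal{T}$ the class of ICR mappings with closed graph and nonempty normal values.

Every ICR function is lower semicontinuous. Indeed, if $v^{k}\rightarrow v$ and $0<t<1$, then eventually $v^{k}\geq tv$, and hence $f(v^{k})\geq tf(v)$.

We will call \textbf{basic} the nonnegative constants and the functions
\begin{equation*}
\sum_{i\in I}\ell_{i}v_{i},\qquad \min_{i\in I}\ell_{i}v_{i},\qquad \min\Big\{c,\min_{i\in I}\ell_{i}v_{i}\Big\},\qquad \max\{v_{i},c\},
\end{equation*}
where $I$ is a nonempty set of indices and $\ell_{i},c>0$. They are continuous, quasiconcave and ICR, and all but those of the last type are concave.

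\begin{definition}
A \textbf{network} with $n$ inputs, $m$ outputs and $N\geq m$ goods is a family of ICR functions $f_{g}:\mathbb{R}_{+}^{n}\times\mathbb{R}_{+}^{N}\rightarrow\mathbb{R}_{+}$, $g=1,\dots,N$. The first $m$ goods are the outputs, and for $y\in\mathbb{R}_{+}^{m}$ we set $\overline{y}:=(y,0)\in\mathbb{R}_{+}^{N}$.

A \textbf{plan} is a family of triples $(\xi^{g},u^{g},q_{g})\in\mathbb{R}_{+}^{n}\times\mathbb{R}_{+}^{N}\times\mathbb{R}_{+}$, $g=1,\dots,N$, with $q_{g}\leq f_{g}(\xi^{g},u^{g})$. It \textbf{produces} $y\in\mathbb{R}_{+}^{m}$ from $x\in\mathbb{R}_{+}^{n}$ if
\begin{equation*}
\sum_{g}\xi^{g}\leq x\qquad\text{and}\qquad\overline{y}+\sum_{g}u^{g}\leq q:=(q_{1},\dots,q_{N}).
\end{equation*}
The associated \textbf{network mapping} $G$ assigns to $x$ the set of all $y$ that some plan produces from $x$. The network is \textbf{acyclic} if the goods can be ordered so that each $f_{g}$ depends only on the inputs and on earlier goods.
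\end{definition}

Thus the producer of $g$ turns inputs $\xi^{g}$ and goods $u^{g}$ into $q_{g}$ units of a single good. Several producers of the same good can be represented by distinct goods that are then added up. A constant function represents a fixed endowment. Our necessary conditions and lower bounds will hold for all networks, whereas our constructions will be acyclic.

The zero family is a plan, and so is the product of a plan by $t\in(0,1]$. Hence every network mapping is ICR and has nonempty normal values. Replacing each $f_{g}$ with $Rf_{g}(\cdot/R)$, where $R>0$, multiplies the graph by $R$.

We allow networks with $n=0$. Such a network has only one value, which we call its \textbf{attainable set}. If it is made part of a larger network whose other producers use only its outputs, then the total bundles it can supply to them are precisely the elements of this set.

\section{Separately Co-radiant Set-Valued Mappings}

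Co-radiance allows all outputs to be scaled down together. In the next definition each output is scaled down on its own, along with its share of the inputs.

\begin{definition}
Let $F:\mathbb{R}_{+}^{n}\rightrightarrows\mathbb{R}_{+}^{m}$ and $\gamma\in(0,1]$. A \textbf{splitting of degree} $\gamma$ of $(x,y)\in gr(F)$ is a tuple $z=(x^{1},\dots,x^{m},y)$, with $x^{j}\in\mathbb{R}_{+}^{n}$ and $\sum_{j}x^{j}=x$, such that
\begin{equation}
t^{\gamma}\circ y\in F\Big(\sum_{j}t_{j}x^{j}\Big)\qquad\forall t\in[0,1]^{m}.\label{split}
\end{equation}
We call $F$ \textbf{separately co-radiant of degree} $\gamma$ if every point of its graph has such a splitting. When no degree is mentioned, $\gamma=1$.
\end{definition}

Let $F\in\mathcal{T}$. If $m=1$, then $F$ is always separately co-radiant. If $gr(F)$ is a convex cone, the condition amounts to $F^{-1}(y)=\sum_{j}F^{-1}(y_{j}e_{j})$, which is nonjointness in the sense of \cite{Hall}. If $n=1$ and $F(x)=\{y:\varphi(y)\leq x\}$ with $\varphi$ finite, the condition says that for every $y$ there is $p\in\mathbb{R}_{+}^{m}$ such that
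\begin{equation*}
\varphi(y)=p\cdot y\qquad\text{and}\qquad\varphi(y')\leq p\cdot y'\quad\text{for }0\leq y'\leq y.
\end{equation*}
This is the supportability condition of Sharkey and Telser \cite{ST} with the inequality reversed. For example, the mapping
\begin{equation}
F_{0}(x):=\{y\in\mathbb{R}_{+}^{2}:\varphi_{0}(y)\leq x\},\qquad\varphi_{0}(y):=(\sqrt{y_{1}}+\sqrt{y_{2}})^{2},\label{F0}
\end{equation}
is separately co-radiant. Since $\varphi_{0}$ is concave and positively homogeneous, one can take $p=\nabla\varphi_{0}(y)$ for $y\in\mathbb{R}_{++}^{2}$; on the axes one can take $p=\mathbf{1}$.

To every nonnegative tuple $z=(x^{1},\dots,x^{m},y)$ we associate the mapping
\begin{equation*}
L_{z}(x):=\Big\{t\circ y:\ t\in[0,1]^{m},\ \sum_{j}t_{j}x^{j}\leq x\Big\}.
\end{equation*}
It belongs to $\mathcal{T}$ and is separately co-radiant: the point $(x,t\circ y)$ is split by the vectors $t_{j}x^{j}$, with the unused part of $x$ added to the first of them. For increasing $F$ and $\gamma=1$, condition (\ref{split}) means that $gr(L_{z})\subset gr(F)$.

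\begin{proposition}
\label{stable}Unions and graphical limits of separately co-radiant mappings are separately co-radiant.
\end{proposition}

\begin{proof}
The statement on unions is clear. Let $F$ be the graphical limit of separately co-radiant mappings $G_{k}$, and let $(x,y)\in gr(F)$. Choose points of $gr(G_{k})$ converging to $(x,y)$, and splittings $(x_{k}^{1},\dots,x_{k}^{m},y_{k})$ of these points. The splittings form a bounded sequence, so a subsequence converges to some $(x^{1},\dots,x^{m},y)$ with $\sum_{j}x^{j}=x$. For each $t\in[0,1]^{m}$, the point $(\sum_{j}t_{j}x^{j},t\circ y)$ is a cluster point of the sequence $(\sum_{j}t_{j}x_{k}^{j},t\circ y_{k})\in gr(G_{k})$. Hence it lies in $gr(F)$.
\end{proof}

The next proposition measures how far an ICR mapping can be from the separately co-radiant ones.

\begin{proposition}
For every $F\in\mathcal{T}$ there is a separately co-radiant $H\in\mathcal{T}$ with $F(x/m)\subset H(x)\subset F(x)$ for all $x$. For $n\geq1$, the factor $m$ cannot be replaced with a smaller one.
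\end{proposition}

\begin{proof}
Let $(x,y)\in gr(F)$ and $z:=(x,\dots,x,y)$. Then $y\in L_{z}(mx)$. For $t\in[0,1]^{m}$ and $\tau:=\max_{j}t_{j}$, we have $t\circ y\leq\tau y\in F(\tau x)\subset F(\sum_{j}t_{j}x)$, so $gr(L_{z})\subset gr(F)$. Let $gr(H)$ be the closure of the union of these graphs. Then $H\in\mathcal{T}$ satisfies both inclusions, and it is separately co-radiant by Proposition \ref{stable}.

Now take $F(x):=[0,x_{1}]^{m}$, and let $H$ be separately co-radiant with $gr(H)\subset gr(F)$. A splitting of $(x,y)\in gr(H)$ satisfies $y_{j}e_{j}\in F(x^{j})$, so $x_{1}\geq\sum_{j}y_{j}$. Thus $\mathbf{1}\in F(e_{1})$, while $\mathbf{1}\in H(\lambda e_{1})$ forces $\lambda\geq m$.
\end{proof}

We now come to the first restriction on networks.

\begin{proposition}
\label{necessary}Every network mapping $G$ is separately co-radiant.
\end{proposition}

\begin{proof}
Take a plan that produces $y$ from $x$. Let $M$ and $A$ be the matrices whose $g$-th columns are $\xi^{g}/q_{g}$ and $u^{g}/q_{g}$ if $q_{g}>0$, and zero otherwise. Then $Mq\leq x$ and $\overline{y}+Aq\leq q$. Since $f_{g}$ is co-radiant,
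\begin{equation}
\lambda\leq f_{g}(\lambda Me_{g},\lambda Ae_{g})\qquad\text{for }0\leq\lambda\leq q_{g}.\label{technique}
\end{equation}
Therefore every $q'$ with $0\leq q'\leq q$ is the production vector of a plan that consumes $Mq'$ and $Aq'$.

By induction, $\sum_{k=0}^{K}A^{k}\overline{y}\leq q$ for all $K$. Hence the series $q^{j}:=\sum_{k\geq0}A^{k}(y_{j}e_{j})$, $j=1,\dots,m$, converge, with $q^{j}=y_{j}e_{j}+Aq^{j}$ and $\sum_{j}q^{j}\leq q$. Set $x^{j}:=Mq^{j}$. For $t\in[0,1]^{m}$, the plan with production vector $\sum_{j}t_{j}q^{j}$ produces $t\circ y$ from $\sum_{j}t_{j}x^{j}$. Finally, $\sum_{j}x^{j}\leq x$, and since $G$ is increasing we may add the difference to $x^{1}$.
\end{proof}

The second restriction depends on the number of goods. Its proof uses the classical argument that a vertex of a Leontief substitution system employs at most one technique for each good (see \cite{Veinott}).

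\begin{proposition}
\label{hull}If $G$ is the mapping of a network with $N$ goods, then
\begin{equation*}
co(G(x))\subset N\,G(x)\qquad\forall x\in\mathbb{R}_{+}^{n}.
\end{equation*}
\end{proposition}

\begin{proof}
Let $y=\sum_{k}\mu_{k}y^{k}\neq0$ be a convex combination of points of $G(x)$, and let the plan $(\xi^{gk},u^{gk},q_{gk})_{g}$ produce $y^{k}$ from $x$. We consider only pairs $(g,k)$ with $q_{gk}>0$, and set $v^{gk}:=q_{gk}e_{g}-u^{gk}$. The polyhedron
\begin{equation*}
\Big\{(\lambda_{gk})\geq0:\ \sum_{g,k}\lambda_{gk}v^{gk}\geq\overline{y}\Big\}
\end{equation*}
contains the point given by $\lambda_{gk}=\mu_{k}$, whose coordinates add up to at most $N$. The sum of the coordinates attains its minimum at a vertex $\lambda$, so $\sum_{g,k}\lambda_{gk}\leq N$ at this vertex.

Call a pair active if $\lambda_{gk}>0$, and let $S$ be the set of goods occurring in active pairs. The active vectors $v^{gk}$ are linearly independent, because a linear relation would allow $\lambda$ to move in two opposite directions within the polyhedron. For $h\notin S$, the $h$-th constraint reads $-\sum\lambda_{gk}u_{h}^{gk}\geq\overline{y}_{h}\geq0$, so all active vectors vanish in coordinate $h$. Hence there are at most $|S|$ active pairs, that is, exactly one for each $g\in S$.

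Assign to $g\in S$ the triple $\frac{\lambda_{gk}}{N}(\xi^{gk},u^{gk},q_{gk})$, where $(g,k)$ is active, and assign zero to the other goods. As $\lambda_{gk}/N\leq1$, this is a plan. It produces $y/N$ from $x$, since $\xi^{gk}\leq x$ for every pair and $\sum\lambda_{gk}/N\leq1$.
\end{proof}

In particular, no value of a network mapping is the union of the segments joining the origin to $e_{1}$ and $e_{2}$. We are going to see that this union can nevertheless be approximated, at the best rate that Proposition \ref{hull} permits.

\section{Representations of ICR Mappings by Networks of Single-Valued Functions}

For $r\geq1$, consider the normal set
\begin{equation*}
X_{r}:=\{(a,b)\in\mathbb{R}_{+}^{2}:\ \max\{a,b\}+r\min\{a,b\}\leq1\}.
\end{equation*}
It contains $(1,0)$ and $(0,1)$, but each of its points has a coordinate smaller than $1/r$. We will realize it by means of the function $\max\{u,\delta\}$, which supplies up to $\delta$ units for free but requires the full input for any larger amount. The underlying phenomenon, a loss caused by the impossibility of splitting a demand between two sources, is familiar from confluent flows \cite{Chen}.

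\begin{lemma}
\label{exclusion}For every integer $r\geq1$, the set $X_{r}$ is the attainable set of an acyclic network of $4r-1$ basic functions.
\end{lemma}

\begin{proof}
For $r=1$, take a good with constant function $1$ and two outputs, each made from it unit for unit.

Suppose that $X_{r}$ has been realized, with outputs $U$ and $V$. Set $\delta:=1/(r+1)$, and add four goods $P_{1},P_{2},U',V'$ with functions
\begin{align*}
f_{P_{1}}&:=\max\{u_{U},\delta\}, & f_{U'}&:=\min\{u_{P_{1}},u_{P_{2}}/\delta\},\\
f_{P_{2}}&:=\max\{u_{V},\delta\}, & f_{V'}&:=\min\{u_{P_{1}}/\delta,u_{P_{2}}\}.
\end{align*}
The new outputs are $U'$ and $V'$. Producing them in amounts $(a,b)$ requires $a':=a+\delta b$ units of $P_{1}$ and $b':=\delta a+b$ units of $P_{2}$. Hence $(a,b)$ is attainable if, and only if, $(\vartheta(a'),\vartheta(b'))\in X_{r}$, where $\vartheta(s):=0$ for $s\leq\delta$ and $\vartheta(s):=s$ for $s>\delta$.

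By symmetry, assume that $a\geq b$. Then $a'\geq b'=\delta(a+(r+1)b)$. If $(a,b)\in X_{r+1}$, then $b'\leq\delta$ and $a'\leq1$, so $(a,b)$ is attainable. Otherwise $a'\geq b'>\delta$, whence $\vartheta(a')+r\vartheta(b')>(r+1)\delta=1$, and $(a,b)$ is not attainable.
\end{proof}

Our first main result identifies the limits of networks.

\begin{theorem}
\label{main}For $F\in\mathcal{T}$, the following statements are equivalent:

\begin{itemize}
\item[(i)] $F$ is a graphical limit of network mappings.

\item[(ii)] $F$ is separately co-radiant.

\item[(iii)] $F$ is a union of mappings of the form $L_{z}$.

\item[(iv)] $F$ is a graphical limit of mappings of acyclic networks of basic functions.
\end{itemize}

Moreover, $F$ is a graphical limit of mappings of networks of concave functions if, and only if, it is separately co-radiant and its graph is convex.
\end{theorem}

\begin{proof}
Propositions \ref{stable} and \ref{necessary} give (i)$\Rightarrow$(ii). If $z$ is a splitting of $(x,y)\in gr(F)$, then $(x,y)\in gr(L_{z})\subset gr(F)$, which gives (ii)$\Rightarrow$(iii). The implication (iv)$\Rightarrow$(i) is trivial.

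Assume (iii). Choose tuples $z_{i}=(x^{i1},\dots,x^{im},y^{i})$, $i=1,2,\dots$, such that the union of the graphs of the $L_{z_{i}}$ is a dense subset of $gr(F)$. Set $F_{h}:=\bigcup_{i\leq h}L_{z_{i}}$. It suffices to find, for each $h$, an acyclic network of basic functions whose mapping $G$ satisfies
\begin{equation}
gr(F_{h})\subset gr(G)\subset gr(F)+h^{-1}\mathbf{B}_{\infty}.\label{finite}
\end{equation}

For $i\leq h$ and $j\leq m$, introduce a good $T_{ij}$ of which at most one unit can be produced, each unit requiring the input vector $x^{ij}$. Give output $j$ the linear function $\sum_{i}y_{j}^{i}u_{T_{ij}}$. For every pair $i<i'\leq h$, add a copy of the network of Lemma \ref{exclusion}. For all $j$, let each unit of $T_{ij}$ also require $1/m$ units of its first output, and each unit of $T_{i'j}$ require $1/m$ units of its second output. The function of $T_{ij}$ is then basic, being the minimum of $1$ and of the ratios of available to required amounts.

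Let $t^{i}\in[0,1]^{m}$ list the amounts produced of $T_{i1},\dots,T_{im}$. Then $y\in G(x)$ if, and only if, these vectors can be chosen so that
\begin{equation}
\sum_{i,j}t_{j}^{i}x^{ij}\leq x,\qquad y\leq\sum_{i}t^{i}\circ y^{i},\label{mix}
\end{equation}
and $\frac{1}{m}\big(\sum_{j}t_{j}^{i},\sum_{j}t_{j}^{i'}\big)\in X_{r}$ for all $i<i'$. The last condition holds when only one $t^{i}$ is nonzero, which gives the first inclusion in (\ref{finite}). It also forces $t^{i}\leq\frac{m}{r}\mathbf{1}$ for all $i$ with at most one exception. Hence $y\in G(x)$ implies $(y-\eta\mathbf{1})^{+}\in F_{h}(x)$, with $\eta:=\frac{m}{r}\sum_{i\leq h}\Vert y^{i}\Vert_{\infty}$. For large $r$ we obtain the second inclusion, and (iv) follows.

A network of concave functions has a convex set of plans, and hence a convex graph. Convexity passes to graphical limits. Conversely, assume (iii) and let $gr(F)$ be convex. In the construction above, omit the copies of the network of Lemma \ref{exclusion}. Instead, for every map $\iota:\{1,\dots,h\}\rightarrow\{1,\dots,m\}$, add a good with constant function $1$, one unit of which is required for each unit of each of the goods $T_{i\iota(i)}$. All functions are now concave, and the condition accompanying (\ref{mix}) becomes $\sum_{i}\lambda_{i}\leq1$, where $\lambda_{i}:=\max_{j}t_{j}^{i}$. The point $(\sum_{j}t_{j}^{i}x^{ij},t^{i}\circ y^{i})$ lies in $\lambda_{i}\,gr(F)$. Since $gr(F)$ is convex and contains the origin, the sum of these points lies in $gr(F)$. Thus $gr(F_{h})\subset gr(G)\subset gr(F)$.
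\end{proof}

The preceding proof spends several goods on each tuple $z_{i}$. In the next construction, each output producer chooses a tuple from an arbitrary compact set, and auxiliary goods are used only to compare these choices. The leading binary digits are compared by means of Lemma \ref{exclusion}, and the remainders by means of a shared endowment. Attaching goods to pairs of producers is in the spirit of the market representations in \cite{BB,BW}.

\begin{proposition}
\label{construction}Let $n\geq0$ and $\rho\in(0,1]$, and let $Z\subset[0,1]^{(n+1)m}$ be a nonempty compact set of tuples $(x^{1},\dots,x^{m},y)$. There is an acyclic network of at most $16(n+1)m^{2}/\rho$ continuous functions whose mapping $G$ has the following properties:

\begin{itemize}
\item[(a)] $y\in G(\sum_{j}x^{j})$ for every $(x^{1},\dots,x^{m},y)\in Z$.

\item[(b)] If $y'\in G(x')$, then there exist $(x^{1},\dots,x^{m},y)\in Z$ and $t\in[0,1]^{m}$ such that, with $\tau:=\max_{j}t_{j}$,
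\begin{align}
x'&\geq\sum_{j}\big(t_{j}x^{j}-\rho(1-t_{j})\mathbf{1}\big),\label{inputs}\\
y_{j}'&\leq\theta y_{j}+\rho(1-\theta)\qquad\text{for all }j\text{ and all }\theta\in[t_{j},\tau].\label{outputs}
\end{align}
\end{itemize}
\end{proposition}

\begin{proof}
Let $K\geq0$ be the least integer with $2^{-K}\leq\rho$, so that $2^{K}<2/\rho$. To $z\in Z$ we attach the numbers $w_{j0}:=y_{j}$ and $w_{jl}:=1-x_{l}^{j}$, for $1\leq j\leq m$ and $1\leq l\leq n$. A \emph{label} $\zeta$ consists of a tuple $z\in Z$ together with an expansion
\begin{equation*}
w_{jl}=\sum_{k=1}^{K}2^{-k}\beta_{jlk}+2^{-K}s_{jl},\qquad\beta_{jlk}\in\{0,1\},\quad s_{jl}\in[0,1],
\end{equation*}
of each of these numbers. Every $z\in Z$ has a label, and the set $\Lambda$ of labels is compact. We write $x^{j}(\zeta)$ and $y(\zeta)$ for the components of the tuple of $\zeta$.

For all $i\neq j$ in $\{1,\dots,m\}$ and all $l\in\{0,\dots,n\}$, introduce a good $W_{ijl}$ with constant function $1$. For each $k=1,\dots,K$, introduce also a copy of the network of Lemma \ref{exclusion} with parameter $r_{k}:=2^{K-k+1}$, and call its outputs $U_{ijlk}$ and $V_{ijlk}$. Together with the $m$ outputs, the number of goods is
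\begin{equation*}
m+m(m-1)(n+1)\Big(1+\sum_{k=1}^{K}(4r_{k}-1)\Big)\leq8(n+1)m^{2}2^{K}\leq\frac{16(n+1)m^{2}}{\rho}.
\end{equation*}
For $\zeta\in\Lambda$, define bundles $v^{1}(\zeta),\dots,v^{m}(\zeta)$ of goods as follows. For all $i\neq j$, all $l$ and all $k$,
\begin{align*}
&v^{j}(\zeta)\text{ contains }s_{jl}\text{ units of }W_{ijl}\text{ and }\beta_{jlk}\text{ units of }U_{ijlk},\\
&v^{i}(\zeta)\text{ contains }1-s_{jl}\text{ units of }W_{ijl}\text{ and }1-\beta_{jlk}\text{ units of }V_{ijlk}.
\end{align*}
All other entries are zero. The function of output $j$ is
\begin{equation*}
f_{j}(\xi,u):=\max\big\{t\,y_{j}(\zeta):\ t\in[0,1],\ \zeta\in\Lambda,\ t\,x^{j}(\zeta)\leq\xi,\ t\,v^{j}(\zeta)\leq u\big\}.
\end{equation*}
By compactness, the maximum is attained and $f_{j}$ is upper semicontinuous. It is increasing, and scaling $t$ shows that it is co-radiant. Hence it is also lower semicontinuous.

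(a) Let all output producers use the same label of the given tuple, with $t=1$. The demand for each $W_{ijl}$ is $1$, and the demand for each pair $(U_{ijlk},V_{ijlk})$ is $(1,0)$ or $(0,1)$. These demands can be met.

(b) Take a plan producing $y'$ from $x'$, and let $(t_{j},\zeta^{j})$ attain the maximum that defines $f_{j}(\xi^{j},u^{j})$. Then
\begin{equation}
y_{j}'\leq t_{j}\,y_{j}(\zeta^{j})\qquad\text{and}\qquad\sum_{j}t_{j}\,x^{j}(\zeta^{j})\leq x'.\label{chosen}
\end{equation}
Choose $i$ with $t_{i}=\tau$, and let $(x^{1},\dots,x^{m},y)$ be the tuple of $\zeta^{i}$. Fix $j$ and $l$. Write $w=\sigma+2^{-K}s$, with $\sigma=\sum_{k}2^{-k}\beta_{k}$, for the expansion of $w_{jl}$ in $\zeta^{i}$. Write $w'=\sigma'+2^{-K}s'$, with digits $\beta_{k}'$, for the corresponding expansion in $\zeta^{j}$. We claim that
\begin{equation}
t_{j}w'\leq t_{j}\sigma+2^{-K}\big(1-\tau(1-s)\big).\label{claim}
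\end{equation}
Since $t_{j}s\leq\tau s$, the claim holds whenever
\begin{equation}
t_{j}(w'-w)\leq2^{-K}(1-\tau).\label{enough}
\end{equation}
In particular it holds for $j=i$. For $j\neq i$, the auxiliary goods impose the conditions
\begin{equation}
t_{j}s'+\tau(1-s)\leq1,\qquad\big(t_{j}\beta_{k}',\ \tau(1-\beta_{k})\big)\in X_{r_{k}}\quad(k=1,\dots,K).\label{checks}
\end{equation}
If all the digits agree, then $\sigma'=\sigma$, and (\ref{claim}) follows from the first condition in (\ref{checks}). Otherwise, let $k$ be the first position at which they differ. In each expansion, the part after position $k$ lies in $[0,2^{-k}]$. If $\beta_{k}'=0$ and $\beta_{k}=1$, then $w'\leq w$, and (\ref{enough}) holds. If $\beta_{k}'=1$ and $\beta_{k}=0$, then $w'-w\leq2^{1-k}$, and (\ref{checks}) gives $\tau+r_{k}t_{j}\leq1$. Hence
\begin{equation*}
t_{j}(w'-w)\leq\frac{2^{1-k}(1-\tau)}{r_{k}}=2^{-K}(1-\tau),
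\end{equation*}
which is (\ref{enough}) again. This proves the claim.

For $\theta\in[t_{j},\tau]$, replacing both $t_{j}$ and $\tau$ with $\theta$ does not decrease the right hand side of (\ref{claim}). Therefore
\begin{equation*}
t_{j}w'\leq\theta w+2^{-K}(1-\theta)\leq\theta w+\rho(1-\theta).
\end{equation*}
For $l=0$, this and (\ref{chosen}) give (\ref{outputs}). For $l\geq1$ and $\theta=t_{j}$, it reads $t_{j}x_{l}^{j}(\zeta^{j})\geq t_{j}x_{l}^{j}-\rho(1-t_{j})$. Summing over $j$ and using (\ref{chosen}), we obtain (\ref{inputs}).
\end{proof}

We can now determine the order of the number of goods required in Theorem \ref{main}(i).

\begin{theorem}
Let $n\geq1$, $Q:=[0,1]^{n+m}$ and $\varepsilon\in(0,\frac{1}{2})$.

\begin{itemize}
\item[(i)] For every separately co-radiant $F\in\mathcal{T}$ there is an acyclic network of at most $16(n+1)m^{3}/\varepsilon$ continuous functions whose mapping $G$ satisfies
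\begin{equation*}
gr(F)\cap Q\subset gr(G)\subset gr(F)+\varepsilon\mathbf{B}_{\infty}.
\end{equation*}

\item[(ii)] Let $m\geq2$. The mapping $F(x):=\{se_{j}:0\leq s\leq x_{1},\ 1\leq j\leq m\}$ belongs to $\mathcal{T}$ and is separately co-radiant. Every network whose mapping $G$ satisfies
\begin{equation*}
gr(F)\cap Q\subset gr(G)+\varepsilon\mathbf{B}_{\infty}\quad\text{and}\quad gr(G)\cap Q\subset gr(F)+\varepsilon\mathbf{B}_{\infty}
\end{equation*}
has at least $\frac{1}{2\varepsilon}-1$ goods.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $Z$ be the set of all splittings of points of $gr(F)\cap Q$. It contains the origin, and it is compact because $gr(F)$ is closed. Apply Proposition \ref{construction} with $\rho:=\varepsilon/m$. Property (a) gives the first inclusion. Let $y'\in G(x')$, and take a tuple and a vector $t$ as in (b). Then $t\circ y\in F(\sum_{j}t_{j}x^{j})$, and
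\begin{equation*}
\sum_{j}t_{j}x^{j}\leq x'+\varepsilon\mathbf{1},\qquad y'\leq t\circ y+\varepsilon\mathbf{1}.
\end{equation*}
Hence $(y'-\varepsilon\mathbf{1})^{+}\in F(x'+\varepsilon\mathbf{1})$, which gives the second inclusion.

(ii) Clearly $F\in\mathcal{T}$, and $(x,se_{j})\in gr(F)$ is split by assigning all of $x$ to output $j$. Since $(\mathbf{1},e_{j})\in gr(F)\cap Q$, the first inclusion yields $(1-\varepsilon)e_{j}\in G((1+\varepsilon)\mathbf{1})$. By co-radiance and normality, $(1-2\varepsilon)e_{j}\in G(\mathbf{1})$. If there are $N$ goods, Proposition \ref{hull} gives
\begin{equation*}
\frac{1-2\varepsilon}{2N}(e_{1}+e_{2})\in G(\mathbf{1}).
\end{equation*}
Every vector in a value of $F$ has at most one nonzero coordinate. The second inclusion therefore forces $\frac{1-2\varepsilon}{2N}\leq\varepsilon$.
\end{proof}

The errors in (\ref{inputs}) and (\ref{outputs}) vanish when every $t_{j}$ equals $1$. When some $t_{j}$ is smaller, strictly decreasing returns can absorb them. This leads to exact representations.

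\begin{theorem}
Let $n\geq1$, and let $F\in\mathcal{T}$ satisfy $F(x)=\{0\}$ for every $x\notin\mathbb{R}_{++}^{n}$. Assume that $F$ is separately co-radiant of degree $\gamma<1$. Then, for every set $Q:=[0,R]^{n}\times[a,R]^{m}$ with $0<a<R$, there is an acyclic network of continuous functions whose mapping $G$ satisfies
\begin{equation}
gr(G)\cap Q=gr(F)\cap Q.\label{exact}
\end{equation}
This is false for $\gamma=1$: for the mapping $F_{0}$ in (\ref{F0}), with $a=\frac{1}{2}$ and $R=6$, no network satisfies (\ref{exact}).
\end{theorem}

\begin{proof}
After rescaling, we may assume that $R=1$. If $gr(F)\cap Q=\emptyset$, take all functions equal to zero. Otherwise, let $Z$ be the nonempty compact set of all splittings of degree $\gamma$ of points of $gr(F)\cap Q$. Each of them satisfies $0\neq y_{j}e_{j}\in F(x^{j})$, so $x^{j}\in\mathbb{R}_{++}^{n}$. By compactness, all coordinates of all tuples in $Z$ are at least some $c>0$.

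Fix $\alpha\in(1,1/\gamma)$. The functions $(s-s^{\alpha})/(1-s)$ and $(s^{\alpha\gamma}-s)/(1-s)$ are continuous and positive on $[a/2,1)$, and have positive limits at $1$. So there is $\rho\in(0,a/2]$ with
\begin{equation}
\rho(1-s)\leq c\min\{s-s^{\alpha},\ s^{\alpha\gamma}-s\}\qquad\forall s\in[a/2,1].\label{rho}
\end{equation}
Apply Proposition \ref{construction}. Property (a) gives the inclusion $\supset$ in (\ref{exact}). Let $(x',y')\in gr(G)\cap Q$, and take a tuple and a vector $t$ as in (b). By (\ref{outputs}) we have $a\leq y_{j}'\leq t_{j}+\rho$, so $t_{j}\geq a/2$. Now (\ref{inputs}), (\ref{outputs}) with $\theta=t_{j}$, and (\ref{rho}) give
\begin{equation*}
x'\geq\sum_{j}t_{j}^{\alpha}x^{j}\qquad\text{and}\qquad y'\leq t^{\alpha\gamma}\circ y.
\end{equation*}
Applying (\ref{split}) to $t^{\alpha}$, we conclude that $y'\in F(x')$. This proves (\ref{exact}).

Suppose now that some network satisfies (\ref{exact}) for $F_{0}$, with $a=\frac{1}{2}$ and $R=6$. For $s\in[1,2]$, set $y^{s}:=(1,s)$. As $\varphi_{0}(y^{s})<6$, some plan produces $y^{s}$ from $\varphi_{0}(y^{s})$. Let $M$ and $A$ be its matrices, as in the proof of Proposition \ref{necessary}; here $M$ is a row vector. Replace its production vector with $q:=\sum_{k\geq0}A^{k}\overline{y^{s}}$, which is no larger, so that (\ref{technique}) still holds. Let $S$ be the set of goods with $q_{g}>0$. Since $q=\overline{y^{s}}+Aq$, this set contains both outputs, and the columns of $A$ indexed by $S$ vanish outside $S$. We restrict all vectors and matrices to $S$. Then $q$ is strictly positive and $A^{k}q\rightarrow0$, so $(I-A)^{-1}$ exists and is nonnegative. Set $p:=M(I-A)^{-1}$.

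By (\ref{technique}), we have $y\in G(p\,\overline{y})$ for $0\leq y\leq y^{s}$. Moreover, $p\,\overline{y^{s}}=Mq\leq\varphi_{0}(y^{s})$. In view of (\ref{exact}), the function $y\mapsto p\,\overline{y}-\varphi_{0}(y)$ is nonnegative near $\frac{3}{4}y^{s}$, and by homogeneity it is nonpositive at this point. Hence its gradient vanishes there, that is,
\begin{equation}
(p_{1},p_{2})=\big(1+\sqrt{s},\ 1+1/\sqrt{s}\big).\label{prices}
\end{equation}

Uncountably many values of $s$ give the same set $S$, and an uncountable subset of a Euclidean space contains one of its accumulation points. We can therefore choose $s$ and a sequence $s_{k}\neq s$, all with the same $S$, whose data satisfy $(M^{(k)},A^{(k)},q^{(k)})\rightarrow(M,A,q)$. The inequality $p\leq M^{(k)}+pA^{(k)}$ would imply $p\leq M^{(k)}(I-A^{(k)})^{-1}$. This is impossible, because the vectors (\ref{prices}) for distinct values of $s$ are incomparable. Thus, along a subsequence, there is a fixed $g\in S$ with $(M^{(k)}+pA^{(k)})_{g}<p_{g}$.

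Let $M'$ and $A'$ be obtained from $M$ and $A$ by replacing their $g$-th columns with those of $M^{(k)}$ and $A^{(k)}$. Since $p=M+pA$, we have $M'\leq p(I-A')$, with strict inequality in coordinate $g$. For large $k$, the vector $q':=\frac{3}{4}(I-A')^{-1}\overline{y^{s}}$ is well defined and close to $\frac{3}{4}q$. So it is strictly positive and lies below both $q$ and $q^{(k)}$. By (\ref{technique}) for the two plans, it is the production vector of a plan that produces $\frac{3}{4}y^{s}$ from
\begin{equation*}
M'q'<p(I-A')q'=\tfrac{3}{4}\,p\,\overline{y^{s}}\leq\varphi_{0}\big(\tfrac{3}{4}y^{s}\big).
\end{equation*}
This contradicts (\ref{exact}).
\end{proof}

Our last theorem deals with a single value. A set is star-shaped with respect to a point if it contains every segment joining that point to one of its elements.

\begin{theorem}
Let $C\subset[0,1]^{m}$ be a nonempty closed normal set, and let $\rho\in(0,\frac{1}{2}]$. There is an acyclic network without inputs, consisting of at most $16m^{2}/\rho$ continuous functions, whose attainable set $D$ has the following properties:

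\begin{itemize}
\item[(i)] $C\subset D$, and $D\cap(\rho,+\infty)^{m}=C\cap(\rho,+\infty)^{m}$.

\item[(ii)] If $C$ is star-shaped with respect to $\rho\mathbf{1}$, then $D=C$.
\end{itemize}

For $m\geq2$, there is a set $C$ as in (ii) that is not a value of any network with fewer than $\frac{1}{2\rho}$ goods.
\end{theorem}

\begin{proof}
Apply Proposition \ref{construction} with $n=0$ and $Z:=C$. By (a), we have $C\subset D$. Let $y'\in D$, and take $y\in C$ and $t$ as in (b). Inequality (\ref{outputs}) gives $y_{j}'\leq\max\{y_{j},\rho\}$. So if all coordinates of $y'$ exceed $\rho$, then $y'\leq y$, which proves (i). With $\theta=\tau$, the same inequality gives $y'\leq\tau y+(1-\tau)\rho\mathbf{1}$, which proves (ii).

For the last statement, take $r:=\frac{1}{\rho}-1$ and $C:=X_{r}\times[0,1]^{m-2}$. The set $X_{r}$ is the union of the two triangles in $\mathbb{R}_{+}^{2}$ given by $a+rb\leq1$ and $ra+b\leq1$. Both contain $(\rho,\rho)$, so $C$ is star-shaped with respect to $\rho\mathbf{1}$. If $C$ is a value of a network with $N$ goods, then Proposition \ref{hull} gives $\frac{1}{2N}(e_{1}+e_{2})\in C$, that is, $N\geq\frac{r+1}{2}=\frac{1}{2\rho}$.
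\end{proof}

\end{document}
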